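# Curve Fitting under Unknown Point-Dependent Noise: Ellipses versus Ovals of Higher Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how accurately an oval of an irreducible algebraic curve can be fitted to $N$ points whose errors are independent and isotropic but have unknown, possibly different, distributions. We assume that the true points are well spread, that a rough initial curve is given, and that the mean square error $\epsilon^2$ is below a constant. For ellipses, the minimax error is of order $\epsilon/\sqrt N$. For curves of degree $n\ge3$ with fewer than $n$ real asymptotic directions, in particular for bounded ones, it is $\exp(-\Theta(\log N/\log\log N))$, which decays more slowly than any power of $N$. If the curve has an isolated real node, the same rate holds for Gaussian errors whose variances range over an arbitrarily short interval. The cause is a property of the Helmholtz equation: every ellipse is a nodal line of a solution on the whole plane, whereas, under nondegeneracy conditions, only countably many level curves of a polynomial of higher degree are.**

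***Index Terms*— Conic, algebraic curve, curve fitting, statistical bias, renormalization, minimax bound, Helmholtz equation.**

## I. Introduction

The edge points of a contour are not equally reliable, because contrast and focus change along it. A fitting method should therefore require little knowledge of the errors. Kanatani [1] assumed only that they are independent and isotropic with a common root mean square $\epsilon$. He showed that least-squares conic fitting is biased, and he introduced *renormalization*, which removes the leading part of the bias while estimating $\epsilon$. The goal was an error of order $\epsilon/\sqrt N$ without knowledge of the noise.

Later work followed two lines. One lets $\epsilon\to0$, attains the Kanatani–Cramer–Rao (KCR) bound [2], [3], and removes further bias terms [4], [5]. The remaining bias dominates when $N$ is large. The other lets $N\to\infty$ and obtains consistent fits of conics [6] and of algebraic sets of any degree [7], [8], [9]. It requires a common noise distribution that is known up to a few parameters. For spheres, the distribution may be unknown if it is common to all points and has independent coordinates [10]. In the parametric setting, the degree of the curve does not affect the rate.

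In this paper, we show that the degree is decisive once each point may have its own distribution. Under the conditions of Section II, the goal of [1] can be reached for ellipses. For higher degrees, *no method has an error of order $N^{-a}$ for any $a>0$*, even if $\epsilon$ is known and the curve is known up to a translation. We determine the true rate up to the constant in its exponent.

The analysis rests on the Helmholtz equation. The link between circular means and its nodal lines is known from integral geometry [11], [12], and the Dirichlet eigenfunctions of an ellipse are classical products of Mathieu functions [13]. For other domains, eigenfunctions need not continue to the whole plane [14], and two nodal lines cannot cross at an arbitrary angle [15]. Ellipses are also characterized by polynomial solvability of the Dirichlet problem for the Laplace equation [16]. The main new ingredients here are a nonexistence theorem for smooth algebraic nodal curves at all frequencies at once (Theorem 4) and its conversion into a lower bound that matches an explicit estimator.

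## II. Statistical Model of Noise and Limits of Accuracy

We identify a real polynomial of degree at most $n$ with its coefficient vector. Thus $P(x)=(P,m(x))$, where $m(x)$ lists the monomials in $x=(x_1,x_2)$. An *oval* of $P$ is a compact connected component of its real zero set on which $\nabla P\neq0$.

Fix $P_0$ of degree $n\ge2$, irreducible over $\mathbb C$, with $\|P_0\|=1$ and with an oval $\Gamma_0$. For $n=2$, this is an ellipse. Prior knowledge of the curve is expressed by
$$\mathcal U_\rho=\{P:\ \|P\|=1,\ \|P-P_0\|\le\rho\}.$$
For small $\rho$, each $P\in\mathcal U_\rho$ is irreducible of degree $n$ and has an oval $\Gamma_P$ near $\Gamma_0$.

We observe $X_\alpha=\xi_\alpha+e_\alpha$, $\alpha=1,\dots,N$. The true points $\xi_\alpha\in\Gamma_P$ are unknown. They are required to determine the curve, in the sense that
$$\frac1N\sum_\alpha p(\xi_\alpha)^2\ge\kappa\|p\|^2\qquad\text{for all }p\perp P. \tag{1}$$
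Here $0<\kappa\le\kappa_0/4$ is fixed, and $\kappa_0>0$ is the best constant in (1) for the uniform distribution on $\Gamma_0$.

The errors $e_\alpha$ are independent. Each has its own rotation-invariant distribution, and
$$\frac1N\sum_\alpha E|e_\alpha|^2\le\epsilon^2. \tag{2}$$
The model of [1] is the special case $E|e_\alpha|^2=\epsilon^2$ for all $\alpha$.

Let $R_N$ be the infimum, over all estimators $\hat P$, of the supremum of $(E\|\hat P-P\|^2)^{1/2}$ over $P\in\mathcal U_\rho$, over true points satisfying (1), and over noise satisfying (2). Put
$$L_N=\frac{\log N}{\log\log N}.$$
Below, $C$ and $c$ are positive constants that do not depend on $N$ and may change from line to line. In Theorems 1–3, $0<\rho\le\rho_0$ and $0<\epsilon\le\epsilon_0$, where $\rho_0$ and $\epsilon_0$ depend only on $P_0$ and $\kappa$, and $N$ is sufficiently large.

**Theorem 1.** *If $n=2$, then $c\epsilon/\sqrt N\le R_N\le C\epsilon/\sqrt N$, with constants independent of $\epsilon$.*

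**Theorem 2.** *If $n\ge3$, then $R_N\le e^{-cL_N}$. If, in addition, the leading form of $P_0$ is not a product of $n$ distinct real linear factors, then*
$$e^{-CL_N}\le R_N\le e^{-cL_N}. \tag{3}$$
*The lower bound remains true if $E|e_\alpha|^2=\epsilon^2$ for all $\alpha$, with $\epsilon$ known, and if the curve is a translate of one suitable known curve in $\mathcal U_\rho$.*

The additional condition holds whenever the real zero set of $P_0$ is bounded, since a simple real factor makes $P_0$ change sign on every large circle.

**Theorem 3.** *Suppose that $P_0$ has an isolated real node, that is, a real zero at which the gradient vanishes and the Hessian is definite. Let $0<\sigma_1<\sigma_2\le\epsilon/\sqrt2$. Then (3) remains true if the errors are restricted to be Gaussian with covariance matrices $v_\alpha I$, where the $v_\alpha\in[\sigma_1^2,\sigma_2^2]$ are unknown. The lower bound holds even among translates of $P_0$.*

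*Example:* The limaçon $(x_1^2+x_2^2-ax_1)^2=b^2(x_1^2+x_2^2)$, $0<a<b$, has the oval $r=b+a\cos\varphi$ and an isolated node at the origin. For small $a$, the oval is arbitrarily close to a circle. With a known common Gaussian variance, it can be fitted at the rate $N^{-1/2}$ [8]. If the variances are known only to within one percent, no polynomial rate is possible.

Some bound on $\epsilon$ is needed even in Theorem 1. Uniform points on a circle of radius $a$ with errors of length $b$ give the same data distribution as uniform points on the concentric circle of radius $b$ with errors of length $a$.

Theorem 2 depends on the following result, which involves no statistics.

**Theorem 4.** *Let $P$ be a real polynomial of degree $n\ge3$. Suppose that its leading form has a nonreal linear factor and that $P$ has a nondegenerate local extremum. Then, for all but countably many $s\in\mathbb C$, there is no $\lambda\in\mathbb C$ for which a nonzero entire solution of $\Delta u+\lambda u=0$ vanishes on the complex curve $P=s$.*

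Solutions on $\mathbb R^2$ extend to entire functions on $\mathbb C^2$ [17]. Hence, if $P-s$ is irreducible and $s$ is not exceptional, no nonzero solution on the plane vanishes on a real arc of the curve.

## III. Unbiased Estimating Functions

A *Herglotz wave* with wave number $k$ and density $f\in L^2(S^1)$ is a function
$$u(x)=\int_{S^1}e^{ik(\omega,x)}f(\omega)\,d\omega .$$
If $e$ is isotropic, then $E e^{ik(\omega,e)}=EJ_0(k|e|)=:h(k)$ does not depend on $\omega$. Therefore
$$Eu(\xi+e)=h(k)u(\xi),\qquad |h(k)|\le1,\qquad 0\le1-h(k)\le\tfrac14k^2E|e|^2. \tag{4}$$
So, if $u$ vanishes on the true curve, each $u(X_\alpha)$ has mean exactly zero, whatever the noise distribution. Inside an oval, such a function is a Dirichlet eigenfunction.

For ellipses, the converse is classical. We give a short proof that provides uniform bounds.

**Proposition 1.** *Every Dirichlet eigenfunction of an elliptical region is a Herglotz wave. For a compact family of ellipses and bounded eigenvalues, the densities of the normalized eigenfunctions are bounded in $C^1(S^1)$.*

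*Proof:* Let $\Omega=\{|A^{-1}x|<1\}$ with $A$ symmetric, and let $u$ have eigenvalue $k^2$. Green's formula gives
$$\mathcal Hu(x):=\int_{\partial\Omega}e^{ik(x,A^{-1}y)}\partial_\nu u(y)\,ds(y)
=k^2\big(|A^{-1}x|^2-1\big)\int_\Omega e^{ik(x,A^{-1}y)}u(y)\,dy .$$
The first expression is a Herglotz wave, because $|A^{-1}y|=1$ on $\partial\Omega$. The second vanishes on $\partial\Omega$. So $\mathcal H$ maps the eigenspace to itself. It is injective by uniqueness of the Fourier transform, hence bijective.

Its inverse is uniformly bounded, since otherwise a limit of normalized eigenfunctions would lie in the kernel of $\mathcal H$ for a limiting ellipse. The bound on the densities follows from elliptic regularity. ∎

For a general oval, we use two known facts.

*(F1)* Dirichlet eigenfunctions continue analytically across an analytic boundary. The width of the continuation and the bounds on it depend only on the analyticity bounds of the boundary and on a bound for the eigenvalue [18].

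*(F2)* Let $u$ solve $\Delta u+k^2u=0$ in a bounded simply connected domain, with $k$ in a compact subset of $(0,\infty)$. On a given compact subset of the domain, $u$ can be approximated within $Cq^M\sup|u|$, $q<1$, by a sum $\sum_{|l|\le M}b_lJ_l(kr)e^{il\varphi}$. This is the Bernstein–Walsh theorem transported by Vekua's operator [17], [19].

In (F2), center the polar coordinates at an interior point of the compact subset. Boundedness of the sum on a small circle gives $|b_l|\le C^{|l|+1}|l|!\sup|u|$. So the sum is a Herglotz wave whose density has norm at most $C^MM!\sup|u|$.

Let $\Omega_Q$ be the region bounded by $\Gamma_Q$, and put $W=|\nabla P_0|^{-2}$ near $\Gamma_0$. The next proposition says that the optimal weights of [1] can be imitated by eigenfunctions.

**Proposition 2.** *For each $\eta>0$, there are $\rho>0$, an integer $j_*$, and a simply connected neighborhood $\Omega^+$ of $\overline{\Omega_{P_0}}$ with the following properties. For $Q\in\mathcal U_{2\rho}$, the first $j_*$ orthonormal eigenfunctions $u_j$ of $\Omega_Q$ extend to uniformly bounded solutions on $\Omega^+$. There are uniformly bounded vectors $\gamma_j$ such that $\psi_Q=\sum_{j\le j_*}\gamma_ju_j$ depends continuously on $Q$ in $C^2_{\rm loc}(\Omega^+)$, and*
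$$|\psi_Q/Q-Wm|\le\eta\quad\text{on }\Gamma_P,\ \text{for all }P\in\mathcal U_{2\rho}. \tag{5}$$

*Proof:* First let $Q=P_0$. The normal derivatives $\partial_\nu u_j$ span a dense subspace of $C(\Gamma_0)$. Indeed, let a measure $g$ annihilate them, and let $y$ solve the Dirichlet problem $-\Delta y=f$ with $f\in C_c^\infty(\Omega_{P_0})$. The eigenfunction expansion of $y$ converges in $C^1$ up to the boundary, so $\int\partial_\nu y\,dg=0$. This says that the Poisson integral of $g$ is orthogonal to every $f$. Hence $g=0$.

On $\Gamma_0$, we have $u_j/P_0=\partial_\nu u_j/\partial_\nu P_0$. So a finite sum $\psi_{P_0}$ satisfies (5) on $\Gamma_0$ with $\eta/2$. Choose $j_*$ so that the next eigenvalue is strictly larger.

The extension to $\Omega^+$ is (F1). The eigenvalues are continuous in $Q$ by the min–max principle. By normal families, the span of $u_1,\dots,u_{j_*}$ is then continuous in $C^2_{\rm loc}(\Omega^+)$. Let $\psi_Q$ be the $L^2(\Omega_Q)$ projection of $\psi_{P_0}$ on this span, and take $\rho$ small. ∎

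## IV. The Fitting Scheme and Its Accuracy

The following procedure uses no information about the noise.

**Fitting$(\{X_\alpha\})$:**

1) For each candidate $Q\in\mathcal U_{2\rho}$, form $\psi_Q$.

2) If $n=2$, extend each $u_j$ to the plane by Proposition 1. If $n\ge3$, replace it by its approximant (F2) on a neighborhood of $\overline{\Omega_{P_0}}$, with $M=\lfloor L_N/4\rfloor$. Call the resulting sum $\tilde\psi_Q$.

3) Return a minimizer $\hat P$ of $|S(Q)|$, where $S(Q)=N^{-1}\sum_\alpha\tilde\psi_Q(X_\alpha)$.

For $n=2$, $S$ is continuous by the bound on the densities and unique continuation, so a minimizer exists. For $n\ge3$, we minimize over a finite $1/N$-net.

*Proof of the upper bounds:* Put $G=N^{-1}\sum_\alpha W(\xi_\alpha)m(\xi_\alpha)m(\xi_\alpha)^\top$. Then $GP=0$, and (1) gives $|G(Q-P)|\ge c\|Q-P\|$ on $\mathcal U_{2\rho}$.

Write $u_j=Qv_j$ near $\Gamma_0$. The $v_j$ are uniformly bounded, and
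$$u_j(\xi_\alpha)=v_j(\xi_\alpha)\,(m(\xi_\alpha),Q-P).$$
By (2), (4), and (5),
$$ES(Q)=G(Q-P)+O\big((\eta+C_\eta\epsilon^2)\|Q-P\|\big)+O(C_\eta q^M). \tag{6}$$
The last term is absent for $n=2$. Choose $\eta$ small, and then $\epsilon_0$ with $C_\eta\epsilon_0^2\le\eta$.

To bound the fluctuation, let $K$ exceed all the wave numbers used, and put
$$\zeta(t)=\frac1N\sum_\alpha\big(e^{i(t,X_\alpha)}-Ee^{i(t,X_\alpha)}\big),$$
$$\|\zeta\|^2=\int_0^K\!\!\int_{S^1}\big(|\zeta(k\omega)|^2+|\partial_k\zeta(k\omega)|^2\big)\,d\omega\,dk .$$
For $|t|\le K$, both $e^{i(t,X_\alpha)}$ and $X_\alpha e^{i(t,X_\alpha)}$ differ from their values at $\xi_\alpha$ by at most $C|e_\alpha|$. Hence $E\|\zeta\|^2\le C\epsilon^2/N$.

A Herglotz wave with density $f$ contributes $\int\zeta(k\omega)f(\omega)d\omega$ to $S-ES$. Sobolev's inequality in the variable $k$ gives
$$\sup_Q|S(Q)-ES(Q)|\le B\|\zeta\|,$$
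where $B=C$ for $n=2$, and $B=C^MM!\le N^{1/3}$ for $n\ge3$.

Compare $|S(\hat P)|$ with the value at $P$, or at the nearest point of the net, and use (6). For $n=2$, we obtain $\|\hat P-P\|\le C\|\zeta\|$. For $n\ge3$, we obtain
$$\|\hat P-P\|\le C\big(q^M+N^{1/3}\|\zeta\|+N^{-1}\big).$$
These are the upper bounds in Theorems 1–3. ∎

The lower bound in Theorem 1 is Le Cam's two-point bound [20]. Take Gaussian errors and equally spaced true points, and translate all the points by $\epsilon/\sqrt N$. The Kullback–Leibler divergence is 1, and the normalized polynomial changes by at least $c\epsilon/\sqrt N$.

For ellipses and small noise, the scheme also comes arbitrarily close to the KCR bound [2], [3], uniformly in $N$. That bound is
$$V=\frac{\epsilon^2}{2}\Big(\sum_\alpha\frac{m(\xi_\alpha)m(\xi_\alpha)^\top}{|\nabla P(\xi_\alpha)|^2}\Big)^+ ,$$
where $+$ denotes the pseudoinverse.

**Proposition 3.** *Let $n=2$, and suppose that $E|e_\alpha|^2=\epsilon^2$ and $E|e_\alpha|^4\le A\epsilon^4$ for all $\alpha$. For each small $\eta$, one can choose $\rho$ and $\epsilon_0$, depending also on $\eta$ and $A$, so that for $\epsilon\le\epsilon_0$*
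$$\big\|E(\hat P-P)(\hat P-P)^\top-V\big\|\le C\eta\,\epsilon^2/N,$$
*where $C$ is independent of $\eta$, $\epsilon$, and $N$.*

*Proof:* Put $Z(Q)=S(Q)-ES(Q)$ and
$$Z_0=\frac1N\sum_\alpha W(\xi_\alpha)m(\xi_\alpha)(\nabla P(\xi_\alpha),e_\alpha),\qquad Y=\sup_Q|Z(Q)-Z_0|.$$

As $Q\to P_0$, the wave numbers and densities of $\tilde\psi_Q$ converge along subsequences, and each limit represents $\tilde\psi_{P_0}$. The map $k\mapsto\zeta(k\,\cdot)\in L^2(S^1)$ is $\frac12$-Hölder with constant $\|\zeta\|$. So $\sup_Q|Z(Q)-Z(P_0)|\le\eta\,\epsilon N^{-1/2}$ in root mean square once $\rho$ is small.

The second derivatives of $\tilde\psi_{P_0}$ are bounded on the plane. Taylor's formula and (5) give
$$E|Z(P_0)-Z_0|^2\le(C\eta^2\epsilon^2+C_\eta A\epsilon^4)/N$$
for small $\rho$. Thus $EY^2\le C\eta^2\epsilon^2/N$ for small $\epsilon_0$.

By (6), $S(Q)=G(Q-P)+Z_0+O(\eta\|Q-P\|+Y)$. Note that $Z_0\perp P$. If $|Z_0|\le c\rho$, the normalization of $P-G^+Z_0$ is a candidate. Comparing $\hat P$ with it, and taking $\rho\le\eta$, gives
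$$\hat P-P=-G^+Z_0+O(\eta|Z_0|+Y)+O(C_\rho|Z_0|^2).$$
This formula holds trivially if $|Z_0|>c\rho$. Finally, $E|Z_0|^4\le CA\epsilon^4/N^2$, and the covariance of $G^+Z_0$ is $V+O(\rho\epsilon^2/N)$. Reducing $\epsilon_0$ completes the proof. ∎

## V. Nodal Curves of Higher Degree

We now prove Theorem 4. Use the complex coordinates
$$z=d\,(x_1+ix_2),\qquad w=(x_1-ix_2)/d,$$
with $d>0$ close to 1, so that $\Delta=4\partial_z\partial_w$.

Let $D=\{|z|\le r,\ |w|\le r\}$. Its center may be moved to any real point. Let $A(D)$ be the space of functions continuous on $D$ and holomorphic inside, with the supremum norm. Let $H^2(D)$ be the Hardy space, with the mean square norm on the torus $|z|=|w|=r$. Define
$$\mathcal JU=\int_0^z\!\!\int_0^wU,\qquad \Pi U=U(z,w)-U(z,0)-U(0,w)+U(0,0).$$
The equation $\Delta U+\lambda U=0$ is equivalent to $(\Pi+\frac\lambda4\mathcal J)U=0$. The operator $\mathcal J$ is compact on both spaces.

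Fix $\theta<1$. We say that $D$ *traps* a curve if each $z$ with $|z|=r$ is the coordinate of a point of the curve with $|w|\le\theta r$, and the same holds with $z$ and $w$ exchanged. Passing between the two coordinates along a curve is a standard device in the continuation of harmonic functions [21].

**Lemma 1.** *Suppose that $D$ traps a curve $\mathcal C$. There is $b=b(\theta)>0$ such that, if $|\lambda|r^2\le b$, every solution $U\in A(D)$ of $\Delta U+\lambda U=0$ satisfies $\sup_D|U|\le C_\theta\sup_{\mathcal C\cap D}|U|$.*

*Proof:* Write $U=f(z)+g(w)+\Pi U$, and put $B=\sup_D|\Pi U|+\sup_{\mathcal C\cap D}|U|$. Then $|f+g|\le B$ on $\mathcal C\cap D$.

Let $\operatorname{osc}f$ be the diameter of the image of the disk of radius $r$. It is attained at two boundary points. Schwarz's lemma, applied to $\zeta\mapsto g(\zeta w_1)-g(\zeta w_2)$, shows that the image under $g$ of the disk of radius $\theta r$ has diameter at most $\theta\operatorname{osc}g$. Trapping therefore gives
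$$\operatorname{osc}f\le\theta\operatorname{osc}g+2B,\qquad\operatorname{osc}g\le\theta\operatorname{osc}f+2B .$$
Comparing with one point of the curve, we get $\sup_D|U|\le C_\theta B$. Since $\sup_D|\Pi U|\le\frac14|\lambda|r^2\sup_D|U|$, this term can be absorbed when $|\lambda|r^2$ is small. ∎

A definite real quadratic form is a multiple of $(w-\beta_1z)(z-\beta_2w)$ with $|\beta_1|,|\beta_2|<1$. This holds for $d=1$ and hence for $d$ near 1.

Let $F$ be a homogeneous polynomial with such a factor. Choose $\theta>\max|\beta_i|$ so that $F$ has no zeros with $(|z|,|w|)=(1,\theta)$ or $(\theta,1)$. By Rouché's theorem, the unit bidisk traps the zero set of every polynomial sufficiently close to $F$ on it.

Now let $P$ be as in Theorem 4, and choose $d$ so that its leading form has no zeros on the unit torus. Let $s_0$ be the value of $P$ at the extremum. Apply the last observation, after rescaling, to the leading form and to the Hessian form at the extremum. For a large constant $A$, we obtain two families of traps.

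*(T1)* If $r\ge A(1+|s|)^{1/n}$, the bidisk of radius $r$ about the origin traps $P=s$, and $P-s$ has no zeros on its torus.

*(T2)* If $|s-s_0|>0$ is small, the bidisk of radius $A|s-s_0|^{1/2}$ about the extremum traps $P=s$.

On a bidisk of type (T1), consider the operator
$$T_r(s,\lambda)v=\big(\Pi+\tfrac\lambda4\mathcal J\big)\big((P-s)v\big),\qquad v\in H^2(D).$$
Its kernel corresponds to the Helmholtz solutions divisible by $P-s$.

**Lemma 2.** *The operator $T_r(s,\lambda)$ has closed range and finite-dimensional kernel. The pairs $(s,\lambda)$ for which the kernel is nontrivial form an analytic subset of the region allowed by (T1).*

*Proof:* Let $v$ be a polynomial and $U=(P-s)v$. For $|z|=r$, choose $w(z)$ on the curve with $|w(z)|\le\theta r$. Since $U(z,w(z))=0$,
$$|U(z,0)|\le|\Pi U(z,w(z))|+2\sup_{\theta D}|U| .$$
The square of the first term is at most $(1-\theta^2)^{-1}$ times the mean of $|\Pi U(z,w)|^2$ over $|w|=r$. Integrate over $z$, and argue likewise for $U(0,w)$. As $P-s$ has no zeros on the torus, we obtain in the $H^2$ norm
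$$\|v\|\le C\|U\|\le C\Big(\|T_rv\|+|\lambda|\,\|\mathcal JU\|+\sup_{\theta D}|U|\Big).$$
The last two terms are norms of compact operators applied to $v$. This proves the first assertion.

At a given pair $(s,\lambda)$, split the domain into the kernel and its orthogonal complement. Split the target into the range and its orthogonal complement. The block from the complement of the kernel to the range remains invertible at nearby pairs. There, $T_r$ is noninjective exactly when its Schur complement is. The Schur complement is a holomorphic family of maps on a fixed finite-dimensional space, so noninjectivity is the vanishing of all its maximal minors. ∎

Let $\mathcal Z\subset\mathbb C^2$ be the set of $(s,\lambda)$ for which $T_r(s,\lambda)$ is noninjective for all large $r$. Noninjectivity passes from larger to smaller $r$ by restriction. So $\mathcal Z$ is locally an intersection of analytic sets, and is therefore analytic. (For the facts on analytic sets used here, see [22].)

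**Proposition 4.** *The set $\mathcal Z$ is discrete.*

*Proof:* If $(s,\lambda)\in\mathcal Z$, every bidisk carries a nonzero solution that vanishes on $P=s$. Lemma 1, applied with (T1) and with (T2), gives
$$|\lambda|\ge c(1+|s|)^{-2/n}, \tag{7}$$
$$|\lambda|\ge c/|s-s_0|\qquad\text{for small }|s-s_0|>0. \tag{8}$$

Suppose that $\mathcal Z$ has an irreducible component $\mathcal Y$ of positive dimension. By (7), $\lambda\ne0$ on $\mathcal Y$. So $\mathcal Y$ is a curve, and it is not the line $s=s_0$. It does not meet that line either, because a common point would be a limit of points violating (8). Hence
$$\Phi=\lambda^{-4}(s-s_0)^{-3}$$
is holomorphic and has no zeros on $\mathcal Y$.

Let $(s,\lambda)$ tend to infinity in $\mathcal Y$. After passing to a subsequence, there are three cases.

- If $s\to\infty$, then $|\Phi|\le C|s|^{8/n-3}\to0$ by (7), because $n\ge3$.
- If $s\to s_0$, then $|\Phi|\le C|s-s_0|\to0$ by (8).
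- If $s$ has another finite limit, then $\lambda\to\infty$ and $\Phi\to0$.

So $|\Phi|$ attains its maximum on $\mathcal Y$, and $\Phi$ is constant by the maximum principle. An analytic curve in $\mathbb C^2$ is unbounded, so the constant is zero. This is a contradiction. ∎

*Proof of Theorem 4:* Except for finitely many $s$, the polynomial $P-s$ has no repeated factor. An entire function vanishing on the curve is then divisible by $P-s$. A nonzero solution would give $(s,\lambda)\in\mathcal Z$, and $\mathcal Z$ is countable. ∎

The proof shows why degree two is special. An eigenvalue must grow like $|s-s_0|^{-1}$ as the oval shrinks to a point, and it cannot decay faster than $|s|^{-2/n}$ as the curve grows. A holomorphic family can do both only if $n=2$, as happens with $\lambda=\text{const}/(s-s_0)$ for similar ellipses.

We shall use Proposition 4 in the following form. Write $\chi_t(x)=e^{i(t,x)}$.

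**Proposition 5.** *Suppose that $s$ is not in the projection of $\mathcal Z$. For every bounded interval of real $\lambda$, there are a bidisk $D$ and bounded operators $E_\lambda:A(D)\to H^2(D)$, smooth in $\lambda$, such that*
$$E_\lambda\big((P-s)v\big)=0\ \text{ for all polynomials }v,\qquad E_\lambda\chi_t=\chi_t\ \text{ if }|t|^2=\lambda. \tag{9}$$

*Proof:* For each $\lambda$, some $T_r(s,\lambda)$ is injective, and hence bounded below by Lemma 2. This persists for nearby $\lambda$, and injectivity persists for larger $r$. By compactness, a single $r$ works on the closure of the interval. With $T=T_r(s,\lambda)$, put
$$E_\lambda U=U-(P-s)\,(T^*T)^{-1}T^*\big(\Pi+\tfrac\lambda4\mathcal J\big)U .$$
Both properties follow by substitution. ∎

## VI. Indistinguishable Curves

We now use the operators $E_\lambda$ to imitate a translation of the curve by a change of the noise. Let $P$ be irreducible with an oval $\Gamma$, and let $\mu$ be the uniform distribution on $\Gamma$. In this section and the next, constants are also independent of $M$, $\delta$, and $t$.

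The first step is a form of the Bernstein–Walsh inequality on algebraic curves; compare [23].

**Lemma 3.** *Fix a bidisk $D$. Every complex polynomial $p$ of degree at most $M$, $M\ge1$, is congruent modulo $P$ to a polynomial $p^*$ with $\sup_D|p^*|\le C^M\|p\|_{L^2(\mu)}$. Also, $\sup_\Gamma|p|\le C^M\|p\|_{L^2(\mu)}$.*

*Proof:* Remove a closed proper subarc of $\Gamma$ from the compact Riemann surface of $P=0$. The remainder is connected. Let $g$ be $n$ times the sum of its Green's functions with poles at the points at infinity. The maximum principle for $\log|p|-Mg$ gives $|p|\le C^M\sup_\Gamma|p|$ on any fixed bounded part of the complex curve.

By Cauchy's estimate, the derivative of $p$ along $\Gamma$ is at most $C^M\sup_\Gamma|p|$. So $|p|$ exceeds half its maximum on an arc of length at least $C^{-M}$. This proves the second claim.

Choose linear coordinates $(y_1,y_2)$ in which $P$ is monic of degree $n$ in $y_2$. Let $p^*=\sum_{j<n}p_j(y_1)y_2^j$ be the remainder of $p$ on division by $P$. Take a large circle in the $y_1$-plane that avoids the zeros of the discriminant. On it, Lagrange interpolation bounds the $p_j$ by the values of $p$ on the curve. The maximum principle bounds them inside. ∎

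For $0<\delta\le1$, let $\Gamma_\delta=\Gamma+(\delta,0)$, and put
$$\ell(U)=\int\big(U(\xi+(\delta,0))-U(\xi)\big)\,d\mu(\xi).$$

**Proposition 6.** *Let $E:A(D)\to H^2(D)$ be bounded and annihilate all polynomial multiples of $P$. For each $M\ge1$, there is a function $a[E]$ on $\Gamma$, linear in $E$, with*
$$\sup_\Gamma|a[E]|\le\delta\,C^M\|E\|. \tag{10}$$
*Whenever $E\chi_t=\chi_t$, it satisfies*
$$\Big|\ell(\chi_t)-\int\chi_t\,a[E]\,d\mu\Big|\le C^M(1+\|E\|)\frac{|t|^{M+1}e^{C|t|}}{(M+1)!}. \tag{11}$$

*Proof:* Let $U^{[M]}$ be the Taylor polynomial of degree $M$ at the center of $D$. The functional $\Lambda(U)=\ell\big((EU)^{[M]}\big)$ has norm at most $\delta C^M\|E\|$ on $A(D)$, and it vanishes on multiples of $P$.

By Lemma 3, $|\Lambda(p)|\le\delta C^M\|E\|\,\|p\|_{L^2(\mu)}$ for $\deg p\le M$. So there is a unique restriction $a=a[E]$ to $\Gamma$ of a polynomial of degree at most $M$ such that $\Lambda(p)=\int pa\,d\mu$ for all these $p$. The second claim of Lemma 3 gives (10).

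If $E\chi_t=\chi_t$, put $\Theta=\chi_t-\chi_t^{[M]}$. Then
$$\ell(\chi_t)-\int\chi_ta\,d\mu=\ell(\Theta)+\Lambda(\Theta)-\int\Theta a\,d\mu .$$
The remainder estimate for the exponential series gives (11). ∎

From now on, take $M=\lceil10L_N\rceil$, so that $M!=N^{10+o(1)}$. We use Le Cam's method with two priors [20], in the following form.

**Lemma 4.** *Let $P\in\mathcal U_{\rho/2}$, and let $\delta=\delta_N\to0$. Suppose that there are two distributions of $(\xi,e)$ with the following properties.*

- *The point $\xi$ lies on $\Gamma$ under the first and on $\Gamma_\delta$ under the second, with density at least $1/2$ relative to the uniform distribution.*
- *Given $\xi$, and possibly a further latent variable, $e$ has an allowed noise distribution with $E|e|^2\le\epsilon^2$.*
- *The two densities of $\xi+e$ differ everywhere by at most $CN^{-4}$.*

*Then the minimax error is at least $c\delta$ for large $N$.*

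*Proof:* Integrate the difference over $|x|\le N$, and use Chebyshev's inequality outside. The total variation distance is $O(N^{-2})$ for one point, and hence $O(N^{-1})$ for $N$ independent points.

The two normalized polynomials are at distance at least $c\delta$, because $\partial P/\partial x_1$ is not a multiple of $P$. So, under one of the two distributions, any estimator errs by $c\delta/2$ with probability at least $1/2-o(1)$.

Since $\kappa\le\kappa_0/4$ and $\rho$ is small, (1) holds with probability tending to 1. Conditioning on the true points and latent variables gives the claim. ∎

*Proof of the lower bound in Theorem 2:* We first choose the curve. The leading form of $P_0$ has a nonreal factor or a repeated real factor. In the second case, an arbitrarily small perturbation produces a nonreal factor. Add a small generic linear function, so that all real critical points become nondegenerate. There is then a nondegenerate extremum inside the oval. Subtract a small real constant outside the projection of $\mathcal Z$, and normalize. This gives $P\in\mathcal U_{\rho/2}$, independent of $N$, for which Proposition 5 holds with $s=0$.

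Next we choose the noise. Convolve $(1+|x|^2)^{-3}$ with the squared modulus of the Fourier transform of a radial function in $C_c^\infty$. After scaling and normalization, we get an isotropic density $f$ such that
$$f(x)\asymp(1+|x|)^{-6},\qquad\int|x|^2f=\epsilon^2/4 .$$
Its characteristic function $h$ is supported in a disk $|t|\le K$.

Apply Proposition 5 on an interval containing $[0,4K^2]$, and put $a_\lambda=a[E_\lambda]$. By linearity and (10), $a_\lambda$ and its first ten derivatives in $\lambda$ are bounded by $\delta C^M$. Let $\phi$ be a smooth radial function, equal to 1 for $|t|\le K$ and to 0 for $|t|\ge2K$. Define the radial functions
$$g_\xi(x)=\frac1{4\pi^2}\int e^{-i(t,x)}\phi(t)\,a_{|t|^2}(\xi)\,dt .$$
Integration by parts gives $|g_\xi(x)|\le\delta C^M(1+|x|)^{-10}$. Since $f(x-y)\le Cf(x)(1+|y|)^6$, it follows that $|f*g_\xi|\le\delta C^Mf$. Choose $\delta=C_1^{-M}$, with $C_1$ so large that $|f*g_\xi|\le f/2$.

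The first distribution of $(\xi,e)$ is
$$\mu(d\xi)\,\big(f+\operatorname{Re}(f*g_\xi)\big)(e)\,de. \tag{12}$$
It is positive. Its mass is 1, because (11) at $t=0$ gives $\int a_0\,d\mu=0$. The density of $\xi$ is at least $1/2$. Given $\xi$, the error is isotropic with second moment at most $3\epsilon^2/4$.

In the second distribution, $\xi$ is uniform on $\Gamma_\delta$, and $e$ is independent of it with density $f$.

Omit the real part in (12) for the moment. The Fourier transforms of the two densities of $\xi+e$ then differ by
$$h(t)\Big(\ell(\chi_t)-\int\chi_t\,a_{|t|^2}\,d\mu\Big).$$
This vanishes for $|t|>K$, and it is at most $C^M/M!$ by (11). So the densities differ uniformly by $O(N^{-4})$. Restoring the real part does not increase the difference. Lemma 4 gives $R_N\ge c\,C_1^{-M}\ge e^{-CL_N}$.

To make every second moment equal to $\epsilon^2$, mix each conditional noise distribution, with weight $N^{-2}$, with the uniform distribution on a circle of suitable radius. This changes the total variation distance for $N$ points by $O(N^{-1})$, so the proof of Lemma 4 still applies. Only translates of the fixed curve $P$ have been used. ∎

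## VII. Gaussian Noise

The noise in the last proof was chosen to have a bounded spectrum. For Gaussian noise, we need to control $E_\lambda$ at all frequencies. A node provides this control through a Goursat problem; compare [24].

Let $P=P_0$ be as in Theorem 3, and put the origin at the node. In a small bidisk $D$ of radius $r$, the complex curve consists of two branches
$$w=S_1(z),\qquad z=S_2(w),$$
where $|S_i(\zeta)|\le\theta|\zeta|$ and $|S_i'|\le1$ for some $\theta<1$. Every concentric bidisk of radius at most $r$ traps the curve.

**Proposition 7.** *For $U\in A(D)$ and $\lambda\in\mathbb C$, there is a unique solution $E_\lambda U\in A(D)$ of the Helmholtz equation that agrees with $U$ on both branches. Moreover,*
$$E_\lambda=\sum_{j\ge0}\lambda^jE^{(j)},\qquad\|E^{(j)}\|\le C^{j+1}/j!^2. \tag{13}$$

*Proof:* We first prove an a priori bound. Let $u\in A(D)$ be a solution with $|u|\le1$ on the branches, and put $k=|\lambda|^{1/2}$. For $\varrho\le r$, let $B(\varrho)$ be 1 plus the maximum of $|u(\zeta,0)|$ and $|u(0,\zeta)|$ over $|\zeta|\le\varrho$.

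Fix $|z|<\varrho$, and put
$$V(a,b)=u(az,S_1(bz)),\qquad a,b\in[0,1].$$
Then $V_{ab}=pV$, where $|p|\le\nu^2/2$ with $\nu=1+k\varrho$. Also, $|V(a,a)|\le1$ and $|V(0,b)|\le B(\theta\varrho)-1$.

For $a\le b$,
$$V(a,b)=V(a,a)+V(0,b)-V(0,a)+\int_0^a\!\!\int_a^bpV .$$
Taking the maximum of $e^{-\nu(a+b)}|V|$ over this triangle, we get $|V|\le B_1:=4e^{2\nu}B(\theta\varrho)$ there.

For $a\ge b$,
$$V(a,b)=V(a,a)+V(b,b)-V(b,a)-\int_b^a\!\!\int_b^apV .$$
Let $B_2$ be the maximum of $e^{-\nu(a-b)}|V|$ over $a\ge b$. Splitting the square of integration along its diagonal gives $B_2\le2+(1+\nu^2)B_1+B_2/2$.

Now $V(1,0)=u(z,0)$, and the other axis is treated in the same way. Hence
$$B(\varrho)\le Ce^{4k\varrho}B(\theta\varrho).$$
After $O(\log(2+k))$ iterations from $\varrho=r$, the radius is so small that Lemma 1 bounds $B$ by a constant. Therefore $B(r)\le Ce^{Ck}$. Since
$$u=\sum_{j\ge0}\big(-\tfrac\lambda4\mathcal J\big)^j\big(u(z,0)+u(0,w)-u(0,0)\big),\qquad\|\mathcal J^j\|\le r^{2j}/j!^2,$$
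we obtain $\sup_D|u|\le Ce^{Ck}$. In particular, solutions are unique.

For existence at $\lambda=0$, we may assume $U(0,0)=0$. We seek $f(z)+g(w)$ with
$$f=U(\cdot,S_1)-g\circ S_1,\qquad g=U(S_2,\cdot)-f\circ S_2 .$$
By Schwarz's lemma, this is a contraction on pairs of functions that vanish at 0. So $E_0$ exists and is bounded.

For general $\lambda$, the problem is equivalent to
$$u+\tfrac\lambda4(I-E_0)\mathcal Ju=E_0U .$$
Since $\mathcal J$ is compact, uniqueness implies existence, and $E_\lambda$ is entire in $\lambda$. The bound $\|E_\lambda\|\le Ce^{C|\lambda|^{1/2}}$ and Cauchy's estimate on $|\lambda|=j^2$ give (13). ∎

By uniqueness, $E_\lambda$ satisfies (9) with $s=0$, and each $E^{(j)}$ annihilates the multiples of $P$.

*Proof of the lower bound in Theorem 3:* Put $a^{(j)}=a[E^{(j)}]$. Then
$$a_\lambda:=a[E_\lambda]=\sum_j\lambda^ja^{(j)},\qquad|a^{(j)}|\le\delta\,C^{M+j}/j!^2 .$$
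Write the Gaussian covariance as $2\tau I$, so that the characteristic function is $e^{-\tau|t|^2}$. Here $\tau$ ranges over $[\tau_1,\tau_2]=[\sigma_1^2/2,\sigma_2^2/2]$. Let $d\tau$ denote the uniform probability measure on this interval.

Multiplication by $\lambda=|t|^2$ corresponds to differentiation in $\tau$, and we imitate it by polynomials. Let $M'=\lceil C_2\log N\rceil$. Let $b_j$ be the polynomial of degree at most $M'$ such that
$$\int p\,b_j\,d\tau=(-1)^j\int p^{(j)}\,d\tau\qquad\text{for }\deg p\le M' .$$
For such $p$, the inequalities of Nikolskii and V. A. Markov [25] state that
$$\|p\|_\infty\le(M'+1)\|p\|_2,\qquad\|p^{(j)}\|_\infty\le(CM'^2)^j\|p\|_\infty/j! .$$
Hence $\|b_j\|_\infty\le(M'+1)^2(CM'^2)^j/j!$. The function $b(\xi,\tau)=\sum_ja^{(j)}(\xi)b_j(\tau)$ therefore satisfies
$$|b|\le\sum_j\|a^{(j)}\|_\infty\|b_j\|_\infty\le\delta\,C^M(M'+1)^2\exp\big(CM'^{2/3}\big). \tag{14}$$
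Since $M'^{2/3}=o(M)$, the choice $\delta=C_1^{-M}$ with $C_1$ large makes (14) at most $1/2$.

For $\lambda\ge0$, the function $e^{-\lambda\tau}$ is bounded by $e^{-\lambda\tau_1/2}$ on the half-plane $\operatorname{Re}\tau\ge\tau_1/2$. Truncate its Chebyshev series at degree $M'$. On $[\tau_1,\tau_2]$, the $j$th derivative of the error is at most $C^{j+1}j!\,q^{M'}e^{-\lambda\tau_1/2}$, with a fixed $q<1$. Apply the definition of $b_j$ to the truncation, and sum over $j$ using (14). This gives
$$\int e^{-\lambda\tau}b(\xi,\tau)\,d\tau=a_\lambda(\xi)\int e^{-\lambda\tau}d\tau+O\big(q^{M'}e^{-\lambda\tau_1/2}\big). \tag{15}$$

In the first distribution, let $(\xi,\tau)$ have the law $(1+\operatorname{Re}b)\,\mu(d\xi)\,d\tau$. This is a probability measure, because $\int b_j\,d\tau=0$ for $j\ge1$ and $\int a^{(0)}d\mu=0$. In the second, let $(\xi,\tau)$ be uniform on $\Gamma_\delta\times[\tau_1,\tau_2]$. In both, $e$ is conditionally Gaussian with covariance $2\tau I$.

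Omit the real part as before. By (11), (15), and the bound on $\|E_\lambda\|$, the Fourier transforms of the densities of $\xi+e$ differ by at most
$$\frac{C^M|t|^{M+1}}{(M+1)!}\,e^{C|t|-\tau_1|t|^2}+Cq^{M'}e^{-\tau_1|t|^2/2}.$$
The integral of this over the plane is at most $C^M/\sqrt{M!}+Cq^{M'}$, which is $O(N^{-4})$ if $C_2$ is large. Lemma 4 gives the lower bound $c\,C_1^{-M}\ge e^{-CL_N}$. ∎

## VIII. Conclusion

We have determined how well an algebraic oval can be fitted, near a given curve and at a small fixed noise level, when each point has its own unknown isotropic noise. For ellipses, the bias can be removed from the estimating equations exactly, and the error is of order $\epsilon/\sqrt N$. For degree $n\ge3$ with fewer than $n$ real asymptotic directions, the error is $\exp(-\Theta(\log N/\log\log N))$. In this model, therefore, no refinement of renormalization can give these curves the accuracy that is attainable for ellipses.

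Several questions remain open. Our lower bound does not cover curves with $n$ distinct real asymptotic directions, and its Gaussian version is proved only for curves with an isolated real node. We have not determined the constant in the exponent, nor whether an irreducible curve can be one of the exceptions in Theorem 4. The results are theoretical, and we have not tested the fitting scheme on images.
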